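\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\jet}{\mathrm j}
\newcommand{\bT}{\mathbf T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sch}{sc}

\begin{document}
\begin{frontmatter}
\title{A polylogarithmic cost of continuity for multi-frontal solvers at a prescribed accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
For $N$ unknowns in three dimensions, the multi-frontal solver needs $\cO(N^2p^3)$ operations on $C^{p-1}$ splines of degree $p$, because its separators are $p$ layers thick. We prove that the same Galerkin solution can be obtained to relative accuracy $\eps$ with separators of thickness $\cO(w)$, where $w=\min\{p,L\log(2+p/L)\}$ and $L=\log(p\rho\kappa/\eps)$. Here $\rho$ is the mesh ratio and $\kappa$ is the ratio of the continuity and inf-sup constants. In exact arithmetic the factorization takes $\cO(N^2w^3)$ operations in three dimensions and $\cO(N^{3/2}w^3)$ in two. This holds for continuous tensor-product splines with arbitrary knots, and for every nonsingular scalar second order Galerkin problem with bounded coefficients. The main ingredient is a bound, independent of the knots, on the numerical rank of the off-diagonal blocks of the $L^2$ projector onto splines. On fine uniform $C^{p-1}$ meshes, with $p$ large and $\eps/\kappa\le p^{-4}$, no equally accurate perturbation of the space has planar separators of smaller order.
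\end{abstract}
\end{frontmatter}

\section{Introduction}

The aim of this paper is to show that, for high degrees, most of the cost which smooth splines impose on a multi-frontal solver can be removed without giving up the smooth Galerkin solution. Collier, Pardo, Paszynski and Calo \cite{source}, extending \cite{cost}, estimated this cost on structured meshes. For $C^{p-1}$ splines they found $\cO(N^{3/2}p^3)$ floating point operations (FLOPS) in 2D and $\cO(N^2p^3)$ in 3D. The corresponding figures for $C^0$ spaces are $\cO(Np^4+N^{3/2})$ and $\cO(Np^6+N^2)$. The factor $p^3$, known as the cost of continuity, arises because $p$ layers of B-splines cross every cut of the mesh.

We show that only $\cO(w)$ layers matter at relative accuracy $\eps$, where
\begin{equation}\label{e:w}
w=W(p,L),\qquad W(p,L)=\min\{p,\ L\log(2+p/L)\},\qquad L=\log(p\rho\kappa/\eps).
\end{equation}
Here $\rho$ is the ratio of the longest to the shortest element, and $\kappa$ is the ratio of the continuity and inf-sup constants of the problem in $H^1$. For fixed $\rho$, $\kappa$ and $\eps$ we have $w=\cO(\log^2p)$, independently of $N$. The FLOPS estimates for $C^{p-1}$ splines then hold with $w$ in place of $p$, and they hold for every knot vector and every continuity (theorem~\ref{t:main}). We work on a single tensor-product patch and count the operations of the linear solver in exact arithmetic. The coefficients may be rough, and the problem may be nonsymmetric or indefinite.

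The established remedy for the cost of continuity is the refined isogeometric analysis of Garcia et al.\ \cite{riga}. It inserts $C^0$ separators, and therefore computes a different and less smooth solution with more unknowns. Iterative methods that are robust in $p$ \cite{ST,HT} are much cheaper than elimination when $\kappa$ is moderate, but their general bounds grow like a power of $\kappa$. Hierarchical matrix methods \cite{BH} exploit the interior regularity of elliptic equations. The compression used here is a property of the spline space alone.

That property is theorem~\ref{t:rank}: for arbitrary knots, an off-diagonal block of the $L^2$ projector onto splines of degree $p\ge2$ has $\cO(\log p\,\log(1/\eta))$ singular values above $\eta$. It is a spline counterpart of the estimates for band-limited functions due to Landau and Widom \cite{LW}; see \cite{KRD} for non-asymptotic versions. Fourier methods are not available for arbitrary knots, and our proof uses total positivity instead.

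We first study a single cut in one dimension. We then treat many cuts at once and describe the solver. Next we estimate the cost of one front and add up over the elimination tree. Finally we prove a matching lower bound for planar separators on uniform meshes. Throughout, $C$, $c_0$ and the constants in $\cO(\cdot)$ are absolute, and the unmarked norm of a function is its $L^2$ norm. We often use that $W$ is nondecreasing in $L$ and that $W(p,CL)\le CW(p,L)$ for $C\ge1$.

\section{Thickness of a separator}

\subsection{A single cut}

Let $U$ be a finite-dimensional space of square integrable functions on an interval, and let $P_U$ be its orthogonal projector. Let $\chi_c$ denote multiplication by the indicator of $\{x>c\}$. A function \emph{crosses} $c$ if it is nonzero on both sides of $c$. The \emph{thickness} $\omega(U,c)$ is the codimension of $\{u\in U:\chi_cu\in U\}$ in $U$. It is the least number of functions in a spanning set of $U$ that cross $c$, so it is subadditive under sums of spaces.

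The nonzero singular values of the block $\chi_cP_U(1-\chi_c)$ are $\sqrt{\lambda(1-\lambda)}$, where $\lambda$ runs over the eigenvalues in $(0,1)$ of $P_U\chi_c$ acting on $U$. There are $\omega(U,c)$ of them. We write $\omega_\eta(U,c)$ for the number that exceed $\eta$. An eigenfunction with $\lambda$ near $0$ or $1$ can be truncated at $c$ with a small error, so $\omega_\eta$ is the thickness that is visible at accuracy $\eta$.

\begin{theorem}\label{t:rank}
Let $S$ be the space of splines of order $k$ (degree $k-1$) on a bounded interval, with any finite set of interior knots of multiplicities at most $k$. For every $c$ and every $0<\eta\le1/e$,
\[
\omega_\eta(S,c)\le C\,W\bigl(k,\log(1/\eta)\bigr).
\]
\end{theorem}

The rest of this section contains the proof. Since $\omega(S,c)\le k$, we may take $k\ge2$. B-splines depend continuously in $L^2$ on their knots and remain linearly independent, so $\omega_\eta$ is lower semicontinuous in the knots. We may therefore assume that the interior knots are simple and that $c$ is not a knot. We translate so that $c=0$.

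We will express the eigenvalues through splines of order $2k$ that vanish at the knots. Such splines are also the main tool in Shadrin's bound for the maximum norm of $P_S$ \cite{Sh}.

\subsection{One side of the cut}

Let $0<\tau_1<\dots<\tau_\nu$ be the interior knots to the right of the cut, and let $\tau_{\nu+1}$ be the right endpoint. Let $\cL_\nu$ be the space of polynomials of degree less than $2k$ that are divisible by $(\tau_{\nu+1}-x)^k$, and put
\[
\cL_{i-1}=\{F\in\cL_i:F(\tau_i)=0\}+\operatorname{span}\{(\tau_i-x)^{2k-1}\},\qquad i=\nu,\dots,1.
\]
The signed jet of $F$ at $\xi$ is $\jet_\xi F=\bigl((-1)^lF^{(l)}(\xi)\bigr)_{l=0}^{2k-1}$. An \emph{index set} is a $k$-element subset of $\{0,\dots,2k-1\}$. A $k$-dimensional subspace of $\R^{2k}$ is \emph{positive} if it has a basis matrix whose minors $\Delta_I$ are positive for all index sets $I$ of rows. Any $k$ coordinates of a vector in a positive subspace can be prescribed freely.

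\begin{lemma}\label{l:pos}
The subspace $\jet_\xi\cL_i$ is positive for every $\xi<\tau_{i+1}$.
\end{lemma}

\begin{proof}
Fix a basis of $\cL_i$. The operator $-d/d\xi$ takes entry $l$ of a jet to entry $l+1$. Hence $-d\Delta_I/d\xi$ is the sum of the $\Delta_{I'}$ over the index sets $I'$ obtained by raising one element of $I$ by one. The set $I_{\rm top}=\{k,\dots,2k-1\}$ is reached from every $I$ by such steps. By Taylor's formula, it suffices to find a basis for which all minors at $\tau_{i+1}$ are nonnegative and $\Delta_{I_{\rm top}}>0$.

This is clear for $i=\nu$. Suppose that $\jet_{\tau_i}\cL_i$ is positive, and choose a basis matrix with positive minors whose row $0$ is $(1,0,\dots,0)$. Delete its first column and append the last unit vector. The new columns span $\jet_{\tau_i}\cL_{i-1}$. For $K\subset\{1,\dots,2k-2\}$ with $k-1$ elements, the new minor on $K\cup\{2k-1\}$ equals the old minor on $\{0\}\cup K$. All other new minors vanish.
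\end{proof}

Write $\sch$ for the number of sign changes in a sequence. For $F,G\in\cL_i$ put
\[
y=\jet_\xi F,\qquad z=\jet_\xi(G+xF'),\qquad
\Sigma(\xi)=\sch(-y_0,z_0,z_1,\dots,z_{2k-1},y_{2k-1},\dots,y_1,y_0).
\]
We define $\Sigma(\xi)$ only when no entry vanishes. It is odd, because the two ends have opposite signs.

\begin{lemma}\label{l:count}
We have $\Sigma(\xi)\le2k-1$ for $\xi<\tau_{i+1}$.
\end{lemma}

\begin{proof}
Let $\xi$ decrease. By the Budan--Fourier theorem, $\sch(y)$ drops by at least the number of zeros of $F$ that are passed. The same holds for $\sch(z)$ and $G+xF'$. The pair $(-y_0,z_0)$ can gain a sign change only if such a zero is passed, and the pair $(z_{2k-1},y_{2k-1})$ is constant. Thus $\Sigma$ does not increase, and it suffices to bound it just to the left of $\tau_{i+1}$. At a fixed $\xi$, a small perturbation of $F$ and $G$ does not change $\Sigma$, so we may take them generic.

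Let $i=\nu$. Then $F$ and $G+xF'$ have zeros of exact orders $k$ and $k-1$ at $\tau_{\nu+1}>0$. Just to the left of this point, $y_0,\dots,y_k$ have one sign and $z_0,\dots,z_{k-1}$ have the other. Sign changes can occur only among the $2k+1$ entries $z_{k-1},\dots,z_{2k-1},y_{2k-1},\dots,y_k$. Hence $\Sigma\le2k$, and parity gives the claim.

Now assume the claim for $\cL_i$ and put $\tau=\tau_i>0$. A pair in $\cL_{i-1}$ has the form
\[
\hat F=F+\gamma\frac{(\tau-x)^{2k-1}}{(2k-1)!},\qquad
\hat G=G+\gamma'\frac{(\tau-x)^{2k-1}}{(2k-1)!},
\]
where $F,G\in\cL_i$ vanish at $\tau$. Let $\pi=(z_0,\dots,z_{2k-1},y_{2k-1},\dots,y_1)$ be formed at $\xi=\tau$ from $F,G$, and let $\hat\pi$ be formed from $\hat F,\hat G$. Note that $z_0=-\tau y_1$. By lemma~\ref{l:pos}, no entry of $\pi$ or $\hat\pi$ vanishes for generic $F,G,\gamma,\gamma'$.

The entry $y_0$ has the sign of $y_1$ just to the left of $\tau$, and the opposite sign just to the right. Therefore
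\[
\Sigma(\tau+)=\sch(\pi)+2,\qquad \hat\Sigma(\tau-)=\sch(\hat\pi).
\]
The sequences $\pi$ and $\hat\pi$ differ only in the three consecutive interior entries $z_{2k-2},z_{2k-1},y_{2k-1}$. So $\sch(\hat\pi)-\sch(\pi)$ is even and at most $4$. The value $4$ requires that $z_{2k-2}$ and $y_{2k-1}$ have the same sign in $\pi$ and that both change sign. This is impossible, since their increments are $-\tau\gamma$ and $\gamma$. Hence $\hat\Sigma(\tau-)\le\Sigma(\tau+)\le2k-1$.
\end{proof}

From now on $\Delta_I>0$ are the minors of $\cL=\jet_0\cL_0$. We compare them with the Vandermonde products
\[
V_I=\prod_{l,l'\in I,\ l<l'}(l'-l),\qquad\text{and put}\qquad \Psi_I=\Delta_I/V_I .
\]
The following inequality is the reason why the knots do not enter the final bound.

\begin{lemma}\label{l:cross}
Let $K\subset\{0,\dots,2k-1\}$ have $k-2$ elements and let $l_1<l_2<l_3<l_4$ lie in its complement. Write $\Psi_{ij}$ for $\Psi_{K\cup\{l_i,l_j\}}$. Then
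\[
\Psi_{12}\Psi_{34}\le\Psi_{13}\Psi_{24}\le\Psi_{14}\Psi_{23}.
\]
\end{lemma}

\begin{proof}
Define $\Delta_{ij}$ in the same way and put $l_{ij}=l_j-l_i$. The Pl\"ucker relation $\Delta_{13}\Delta_{24}=\Delta_{12}\Delta_{34}+\Delta_{14}\Delta_{23}$ also holds for the $l_{ij}$. The middle product in the statement is therefore a strict convex combination of the other two, and it suffices to prove the first inequality.

Let $\mathcal M$ be the two-dimensional space of vectors in $\cL$ that vanish on $K$. Put $v_{(i)}=(-1)^{\#\{l\in K:\,l<l_i\}}v_{l_i}$. In these coordinates the $2\times2$ minors of $\mathcal M$ are proportional to the $\Delta_{ij}$. Thus the possible values of $v_{(1)},\dots,v_{(4)}$ on $\mathcal M$ are described by
\begin{equation}\label{e:rel}
\Delta_{23}v_{(1)}-\Delta_{13}v_{(2)}+\Delta_{12}v_{(3)}=0,\qquad
\Delta_{34}v_{(2)}-\Delta_{24}v_{(3)}+\Delta_{23}v_{(4)}=0 .
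\end{equation}
By the first relation there are $y,v\in\mathcal M$ with
\[
y_{(1)}=\frac{l_{23}}{\Delta_{23}},\qquad y_{(2)}=\frac{l_{13}}{\Delta_{13}},\qquad y_{(3)}=\frac{l_{12}}{\Delta_{12}},\qquad v_{(i)}=-l_iy_{(i)}\quad(i\le3).
\]
Write $y=\jet_0F$ and $v=\jet_0G$. The vector $z$ of lemma~\ref{l:count} at $\xi=0$ has entries $z_l=v_l+ly_l$, so $z_{(1)}=z_{(2)}=z_{(3)}=0$. The second relation, applied to $v+l_4y$, gives
\[
\Delta_{23}\,z_{(4)}=l_{12}l_{34}\frac{\Delta_{24}}{\Delta_{12}}-l_{13}l_{24}\frac{\Delta_{34}}{\Delta_{13}} .
\]
The inequality to be proved is therefore $z_{(4)}\ge0$.

Suppose that $z_{(4)}<0$. The map $(v,y)\mapsto(z_{(1)},z_{(2)},z_{(3)})$ takes $\mathcal M^2$ onto $\R^3$, because the plane given by the first relation in \eqref{e:rel} is not invariant under $\operatorname{diag}(l_1,l_2,l_3)$. After a small perturbation, $z_{(1)},\dots,z_{(4)}$ have signs $+,-,+,-$, and still $y_{(1)}>0$. A much smaller perturbation in $\cL^2$ gives the entries $y_l,z_l$ with $l\in K$ any signs we choose, and makes all entries nonzero.

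Continue $(z_0,\dots,z_{2k-1},y_{2k-1},\dots,y_0)$ antiperiodically. Then $\Sigma(0)$ is the number of sign changes in any $4k$ consecutive steps. Between $-y_{l_1}$ and $y_{l_1}$, keep only $z_{l_1},\dots,z_{l_4}$ and the $2(k-2)$ entries indexed by $K$. By the sign convention for $v_{(i)}$, the free signs can be chosen so that this subsequence alternates. It then has $2k+1$ sign changes, which contradicts lemma~\ref{l:count}.
\end{proof}

\subsection{Averaging two index sets}

The \emph{height} of an index set $I$ is $h_I(x)=\#\{l\in I:l<x\}$, for $x\in\R$. For two index sets $I,J$, the functions $\lfloor(h_I+h_J)/2\rfloor$ and $\lceil(h_I+h_J)/2\rceil$ are the heights of index sets $I_*$ and $I^*$. For any positive subspace it is known that $\Delta_I\Delta_J\le\Delta_{I_*}\Delta_{I^*}$ \cite{Sk,Lam}. Lemma~\ref{l:cross} improves this by a Gaussian factor. Put $x_0=k-\frac12$.

\begin{lemma}\label{l:mid}
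Let $|h_I(x_0)-h_J(x_0)|=2t$ with an integer $t\ge1$, and let $\ell=1+\lceil\log_2(k/t)\rceil$. Then
\[
\Delta_I\Delta_J\le e^{-(t^2/\ell-\ell)/18}\,\Delta_{I_*}\Delta_{I^*}.
\]
\end{lemma}

\begin{proof}
For a positive subspace, the product $\Delta_I\Delta_J$ does not decrease when $h_I,h_J$ are replaced by their maximum and minimum (\cite{Sk}; see also \cite[section 8]{Lam}). This replacement preserves $t$, $I_*$ and $I^*$. So we may assume that $g=h_I-h_J\ge0$.

Consider all components $\alpha=(i_\alpha,j_\alpha]$ of the level sets $\{g\ge1\},\{g\ge2\},\dots$. Any two are nested or disjoint. The $i_\alpha$ enumerate $I\setminus J$ and the $j_\alpha$ enumerate $J\setminus I$. For a family $A$ of components, let $I(A)$ be obtained from $I$ by replacing $i_\alpha$ with $j_\alpha$ for each $\alpha\in A$. Its height is $h_I-\sum_{\alpha\in A}1_\alpha$. For distinct $\alpha,\beta\notin A$,
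\[
\Psi_{I(A)}\Psi_{I(A\cup\{\alpha,\beta\})}\le\Psi_{I(A\cup\{\alpha\})}\Psi_{I(A\cup\{\beta\})}.
\]
This is the first inequality of lemma~\ref{l:cross} if $\alpha,\beta$ are nested, and the second if they are disjoint. Hence $A\mapsto\log\Psi_{I(A)}$ is submodular.

Now let $A$ and $B$ consist of the components of the odd and the even level sets. Then $I(A)=I_*$, $I(B)=I^*$ and $I(A\cup B)=J$, so $\Psi_I\Psi_J\le\Psi_{I_*}\Psi_{I^*}$. It remains to bound from below
\[
\mathcal E=\log\frac{V_{I_*}V_{I^*}}{V_IV_J}
=\sum_{\alpha\in A,\ \beta\in B}\log\frac{|i_\alpha-j_\beta|\,|j_\alpha-i_\beta|}{|i_\alpha-i_\beta|\,|j_\alpha-j_\beta|}.
\]
Direct integration shows, in both the nested and the disjoint case, that each term equals
\[
\iint_{x<y}\frac{(1_\alpha(x)-1_\alpha(y))(1_\beta(x)-1_\beta(y))}{(x-y)^2}\,dx\,dy .
\]
We have $\sum_A1_\alpha=\lceil g/2\rceil$ and $\sum_B1_\beta=\lfloor g/2\rfloor$. The increments of these two functions differ by at most one and add up to the increment of $g$. Consequently
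\[
\mathcal E=\iint_{x<y}\frac{\lfloor(g(x)-g(y))^2/4\rfloor}{(x-y)^2}\,dx\,dy .
\]

Let $g_j$ be the mean of $g$ on $D_j=x_0+(2^{j-1}t,2^jt)$. Then $g_0\ge t$, since $g(x_0)=2t$ and $g$ changes by at most one at each integer. Also $g_\ell=0$. The integrand is nonnegative, so we may keep only the rectangles $D_{j-1}\times D_j$. On such a rectangle $(x-y)^2\le\frac92|D_{j-1}||D_j|$. Using $\lfloor u^2/4\rfloor\ge(u^2-1)/4$ for integers $u$, and the Cauchy--Schwarz inequality twice, we obtain
\[
\mathcal E\ge\frac1{18}\sum_{j=1}^{\ell}\bigl((g_{j-1}-g_j)^2-1\bigr)\ge\frac1{18}\Bigl(\frac{t^2}{\ell}-\ell\Bigr).\qedhere
\]
\end{proof}

\subsection{Joining the two sides}

\begin{proof}[Proof of theorem~\ref{t:rank}]
Apply the same construction to the left side of the cut, after the reflection $x\mapsto-x$. This gives a second positive subspace $\cL^-$, with minors $\Delta^-_I$. Let $Y$ and $Y^-$ be the basis matrices of $\cL$ and $\cL^-$, and put
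\[
e_r=\sum_{I:\ h_I(x_0)=r}\Delta_I\Delta^-_{I^c},\qquad 0\le r\le k.
\]
We scale $Y$ so that $e_0=1$.

A spline $s$ has $\chi_0s\in S$ exactly when its polynomial piece at $0$ vanishes. So there are exactly $k$ eigenvalues $\lambda_j$ in $(0,1)$. Put $\mu_j=\lambda_j/(1-\lambda_j)$, with $\mu_1\ge\dots\ge\mu_k$. We claim that $e_r$ is the $r$th elementary symmetric function of the $\mu_j$.

Let $s$ be an eigenfunction for $\lambda\in(0,1)$, and put $\mu=\lambda/(1-\lambda)$. Then $\psi=(\chi_0-\lambda)s$ is orthogonal to $S$. Let $F$ be the $k$-fold integral of $\psi$ from the left endpoint. Orthogonality to the truncated powers and to the polynomials shows that $F$ vanishes at every knot, and to order $k$ at both endpoints. On each side of $0$, $F$ is a spline of order $2k$ with simple knots. Hence its signed jet $v$ at $0+$ lies in $\cL$, and $(F^{(l)}(0-))_l$ lies in $\cL^-$. The latter vector equals $\Lambda_\mu v$, where $\Lambda_\mu$ is diagonal, with entries $(-1)^l$ for $l<k$ and $(-1)^l(-\mu)$ for $l\ge k$.

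If $v=0$, then $s$ vanishes near $0$, so $\psi\in S\cap S^\perp$ and $s=0$. An eigenvalue of multiplicity $j$ therefore gives a kernel of dimension at least $j$ for the matrix $[\Lambda_\mu Y,\,Y^-]$, and so a zero of order at least $j$ of its determinant. In the Laplace expansion the factors $(-1)^l$ cancel the cofactor signs, and
\[
\det[\Lambda_\mu Y,\,Y^-]=\pm\sum_{r=0}^ke_r(-\mu)^{k-r}.
\]
This proves the claim.

We now use the discrete Pr\'ekopa--Leindler inequality of Klartag and Lehec \cite{KL}, in the form given by Halikias, Klartag and Slomka \cite[theorem 1.2]{HKS}. If nonnegative functions on $\mathbb Z^{2k}$ satisfy
\[
f_1(x)f_2(y)\le f_3\bigl(\lfloor(x+y)/2\rfloor\bigr)f_4\bigl(\lceil(x+y)/2\rceil\bigr)\quad\text{for all }x,y,
\]
then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. Encode $I$ by the values of $h_I$ at $\frac12,\frac32,\dots,2k-\frac12$. Take for the four functions the weight $\Delta_I\Delta^-_{I^c}$, restricted to $h_I(x_0)=r-t,\ r+t,\ r,\ r$ respectively. Complementation commutes with forming the pair $\{I_*,I^*\}$, so lemma~\ref{l:mid} applies to both factors of the weight. Absorbing its constant in $f_3$, we get
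\begin{equation}\label{e:gauss}
e_{r-t}e_{r+t}\le e^{-(t^2/\ell-\ell)/9}\,e_r^2 .
\end{equation}

Put $L=\log(1/\eta)\ge1$. Let $M$ be the largest number of the $\log\mu_j$ that lie in a closed interval of length $4L$. A singular value $\sqrt{\mu}/(1+\mu)$ above $\eta$ has $|\log\mu|<2L$, so $\omega_\eta(S,0)\le M\le k$. We may assume $M\ge2$. Let $t=\lfloor M/2\rfloor$, so that $M\le3t$, and choose $r$ such that $\log\mu_{r-t+1},\dots,\log\mu_{r+t}$ lie in such an interval. Then $e_{r\pm t}\ge\mu_1\cdots\mu_{r\pm t}$, while
\[
e_r\le\mu_r^{\,r}\prod_j\Bigl(1+\frac{\mu_j}{\mu_r}\Bigr)
=\mu_1\cdots\mu_r\prod_j\bigl(1+e^{-|\log(\mu_j/\mu_r)|}\bigr)\le e^{2M}\mu_1\cdots\mu_r .
\]
The last step groups the $\log\mu_j$ into intervals of length $4L$ and uses $\sum_{i\ge0}\log(1+e^{-4i})<1$. It follows that
\[
e_{r-t}e_{r+t}\ge e^{-4Lt-4M}e_r^2\ge e^{-16Lt}e_r^2 .
\]
Comparison with \eqref{e:gauss} gives $t/\ell-\ell/t\le144L$, and so $t\le145L\ell$. Either $t\le L$, or $\ell\le2+\log_2(k/L)$. In both cases $M\le CL\log(2+k/L)$.
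\end{proof}

\section{Multi-frontal solver with thin separators}

We now replace a spline space by a nearby space of the same dimension that is thin at many cuts simultaneously. Discarding nearly localized modes of a projector is an idea used for free fermions by Fishman and White \cite{FW}. The successive truncations below resemble those of the tensor-train decomposition \cite{Os}.

\subsection{Many cuts in one dimension}

Fix cuts $0=\xi_0<\xi_1<\dots<\xi_m=1$, and put $E_i=[\xi_{i-1},\xi_i]$.

\begin{lemma}\label{l:round}
Let $\dim U\le D$ and $\omega_\eta(U,\xi_i)\le r$ for all $i$. There is a linear map $R:U\to L^2(0,1)$ with $\|Ru-u\|\le4m^2D\eta\|u\|$ and $\omega(RU,\xi_i)\le2r$ for all $i$. On each $E_i$, every function in $RU$ agrees with a function in $U$.
\end{lemma}

\begin{proof}
Use as coordinates the union of orthonormal bases of the spaces $1_{E_i}U$. There are at most $mD$ coordinates. Let the columns of $Q$ be an orthonormal basis of $U$. Choose a nonsingular square submatrix $Q_0$, formed by rows of $Q$, such that all entries of $QQ_0^{-1}$ have modulus at most $2$. A submatrix of maximal volume has this property by Cramer's rule; see \cite{GE} for an efficient choice. Then $\|Q_0^{-1}\|\le2mD$. The matrix $B=QQ_0^T$ consists of columns of $P_U$. It maps bijectively onto $U$, and its inverse has norm at most $2mD$.

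Each interior cut determines an upper and a lower off-diagonal block of $B$, with rows on one side of the cut and columns on the other. Each block has at most $r$ singular values above $\eta$. Replace these blocks one after another by their best approximations of rank at most $r$.

Such a step multiplies the block on the left by an orthogonal projector. Equivalently, it multiplies the block on the right by another one. Suppose the block is an upper one. The first description shows that the upper blocks of cuts further right are multiplied by a contraction. The second shows the same for cuts further left. Lower blocks are not affected, and they are treated symmetrically. Thus no singular value of any block ever increases.

Each step therefore changes the matrix by at most $\eta$. The final matrix $\tilde B$ satisfies $\|\tilde B-B\|\le2m\eta$, and all its blocks have rank at most $r$. Put $R=\tilde BB^{-1}$. If both blocks at $\xi_i$ annihilate the corresponding parts of a vector $y$, then $\chi_{\xi_i}\tilde By\in RU$. This imposes at most $2r$ conditions on $y$.
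\end{proof}

From now on $S$ is a space of continuous splines of degree $p\ge2$ on $[0,1]$, with arbitrary interior knots of multiplicities at most $p$. The ratio $h_{\max}/h_{\min}$ of its element lengths is at most $\rho$. The derivatives of its functions form a spline space $S'$ of order $p$.

\begin{proposition}\label{p:thin}
Let $0<\delta\le1/4$. There is a linear map $T:S\to H^1(0,1)$ which preserves the values at $0$ and $1$ and satisfies
\[
\|Ts-s\|\le\delta\|s\|,\qquad\|(Ts-s)'\|\le\delta\|s'\| .
\]
The space $TS$ has a basis of piecewise polynomials of degree at most $p$, of which at most $CW(p,\log(mp\rho/\delta))$ cross any $\xi_i$ and at most $Cp$ cross any other point. The same holds for its subspaces with zero values at one or both ends.
\end{proposition}

\begin{proof}
Let $B_1,B_2,\dots$ be the B-splines of $S'$, normalized to sum to one. We now list the knots with multiplicity, so that $B_i$ has support $[\tau_i,\tau_{i+p}]$. Put $\sigma_j=\sum_{i\le jp}B_i$. The last of these sums is the constant $1$. Let $Z\subset S'$ be spanned by the $\sigma_j$ and by those B-splines that are supported in a single $E_i$. At most two of the differences $\sigma_j-\sigma_{j-1}$ cross any point, so $\omega(Z,\xi_i)\le2$.

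Let $U$ be the orthogonal complement of $Z$ in $S'$. Then $\dim U\le mp$ and $P_U=P_{S'}-P_Z$. Put $\eta=\delta/(16m^3p^4\rho)$. By theorem~\ref{t:rank}, lemma~\ref{l:round} applies to $U$ with $r\le CW(p,\log(mp\rho/\delta))$. Define
\[
Ts(x)=s(0)+\int_0^x\bigl(P_Zs'+(1-P_Z)RP_Us'\bigr).
\]

\emph{Accuracy.} The error $e=Ts-s$ has $e(0)=0$ and $e'=(1-P_Z)(R-1)P_Us'$. So $\|e'\|\le4m^3p\eta\|s'\|$ and $e'\perp Z$. In particular $e(1)=0$. Each nonconstant $\sigma_j$ decreases monotonically from $1$ to $0$ within $[\tau_{jp+1},\tau_{jp+p}]$. The identity $\int e'\sigma_j=0$ therefore says that a weighted mean of $e$ over this interval vanishes, and so $e$ has a zero there. These zeros are at most $2p$ elements apart. The Poincar\'e inequality and the inverse inequality $\|s'\|\le4p^2h_{\min}^{-1}\|s\|$ \cite{Schwab} give
\[
\|e\|\le ph_{\max}\|e'\|\le16m^3p^4\rho\,\eta\|s\|=\delta\|s\| .
\]

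\emph{Thickness.} Let $\tilde S$ be $TS$, with the chosen end conditions imposed. A function $v\in H^1$ lies in $TS$ exactly when $v'\in Z+RU$. If $v\in\tilde S$ has $v(\xi_i)=0$ and $\chi_{\xi_i}v'\in Z+RU$, then $\chi_{\xi_i}v\in\tilde S$. Hence $\omega(\tilde S,\xi_i)\le2r+3$.

\emph{Basis.} The functions of $\tilde S$ supported to the left of $\xi_i$ form a chain of subspaces as $i$ varies, and so do those supported to the right. For any two chains there is a basis such that each subspace in either chain is spanned by basis vectors. (In coding theory this gives the minimal-span bases \cite{KS}.) Exactly $\omega(\tilde S,\xi_i)$ members of such a basis cross $\xi_i$, and the members supported in $E_i$ span all functions of $\tilde S$ supported there.

The map $T$ fixes every B-spline of $S$ supported in $E_i$, because its derivative lies in $Z$. We may thus choose the members supported in $E_i$ to include all such B-splines that satisfy the end conditions. On $E_i$ every function of $\tilde S$ agrees with a function of $S$, so at most $2p+4$ further members are supported in $E_i$. A point inside $E_i$ is then crossed by at most $2(2r+3)+(p+1)+(2p+4)\le Cp$ members.
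\end{proof}

\subsection{The algorithm in two and three dimensions}\label{s:alg}

Let $d\in\{2,3\}$ and $\Omega=(0,1)^d$. Let $S_1,\dots,S_d$ be spaces as above, each of dimension $n$, and put $N=n^d$. Let $X$ be their tensor product, with homogeneous Dirichlet conditions on any chosen set of faces. We seek $u\in X$ such that
\begin{equation}\label{e:gal}
a(u,v)=f(v)\quad\text{for all }v\in X,\qquad
a(u,v)=\sum_{|\alpha|,|\beta|\le1}\int_\Omega a_{\alpha\beta}\,\partial^\alpha u\,\partial^\beta v .
\end{equation}
The coefficients $a_{\alpha\beta}$ are bounded and measurable, and they include the effect of any geometry map. We assume only that \eqref{e:gal} is nonsingular. Let $\gamma>0$ be its inf-sup constant on $X$ in the $H^1$ norm, let $\|a\|$ be the norm of $a$ on $H^1(\Omega)$, and put $\kappa=\|a\|/\gamma$. For a diffusion problem with a Dirichlet face, $\kappa$ is at most a constant times the contrast of the coefficient.

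The cuts are placed according to the density of the degrees of freedom. In each direction let $\mathcal K(x)$ be the sum of the squares of an orthonormal basis of $S'$. Then $\mathcal K\ge1$ and $\int\mathcal K=n-1$. The \emph{intervals of level $j$} divide $[0,1]$ into $2^j$ parts with equal integrals of $\mathcal K$. Their products are the \emph{boxes of level $j$}. These form the elimination tree, whose root has level $0$.

Given $0<\eps\le1/2$, the algorithm is as follows.
\begin{enumerate}
\item Let $m=2^{j_0}$ be the least power of two with $m\ge\min\{2n,p^3\}$. In each direction apply proposition~\ref{p:thin} to the intervals of level $j_0$, with $\delta=\eps/(24\kappa)$. Put $\bT=T_1\otimes\dots\otimes T_d$.
\item Assemble $a$ on $\bT X$ in the tensor-product basis. Factor the matrix by multi-frontal elimination \cite{DR} along the tree of boxes.
\item Use the factors to find $\tilde u\in X$ with $a(\bT\tilde u,\bT v)=f(v)$ for all $v\in X$.
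\end{enumerate}
The result $\tilde u$ belongs to the original spline space. Step 1 depends on the equation only through $\kappa$, and any upper bound for $\kappa$ may be used in its place.

\begin{proposition}\label{p:acc}
The matrix in step 2 is nonsingular, and $\|\tilde u-u\|_{H^1}\le\eps\|u\|_{H^1}$.
\end{proposition}

\begin{proof}
On $v$ and on each $\partial_iv$, the map $\bT$ acts as a tensor product of $d$ maps that are within $\delta$ of the identity in $L^2$. Hence
\[
\|\bT v-v\|_{H^1}\le\bigl((1+\delta)^d-1\bigr)\|v\|_{H^1}\le\frac{\eps}{6\kappa}\|v\|_{H^1}.
\]
The form $\tilde a(u,v)=a(\bT u,\bT v)$ thus differs from $a$ on $X$ by at most $3\|a\|\eps/(6\kappa)=\gamma\eps/2$. Its inf-sup constant is at least $\gamma/2$. The claim follows from $\tilde a(u-\tilde u,v)=(\tilde a-a)(u,v)$.
\end{proof}

\section{Computational complexity and memory usage}

As in \cite{source}, we count the FLOPS of the factorization and the entries of the factors. We begin with a single front.

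\subsection{Cost of one front}

An \emph{interface} unknown of a box is a basis function that is nonzero both inside and outside the box. Suppose a box has $r$ interface unknowns, and $q$ fully assembled rows and columns that have not yet been eliminated. Its partial factorization costs $\cO((q+r)^3)$ FLOPS and $\cO((q+r)^2)$ memory.

For indefinite problems the fully assembled block may be singular, so we use delayed pivots \cite{DR}. We eliminate with complete pivoting inside this block until what remains of it is zero. Suppose that $q'$ rows and $q'$ columns remain. In the current global Schur complement, which is nonsingular, these rows have nonzero entries only in the $r$ interface columns. Hence $q'\le r$, and the box passes a matrix of order at most $2r$ to its parent. At the root $r=0$, so the elimination is completed there.

\subsection{Cost of the elimination tree}

Put $n_j=2^{-j}n$. Let $E$ be an interval of level $j\ge1$. If $Ts$ is supported in $E$, then the norm of $s'$ outside $E$ is at most $\delta\|s'\|$. On such functions the map $Ts\mapsto s'$ is injective. Each member of an orthonormal basis of its image has at least half of its squared norm in $E$, and the squares of these members add up to at most $\mathcal K$. So at most $2\int_E\mathcal K\le2n_j$ basis functions are supported in $E$.

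Let $w$ be given by \eqref{e:w}, and note that $1\le w\le p$ and $\log(mp\rho/\delta)\le CL$. Put $\theta_j=w$ for $j\le j_0$ and $\theta_j=p$ for $j>j_0$. By proposition~\ref{p:thin}, $\cO(\theta_j)$ basis functions cross the ends of an interval of level $j$.

We end the tree at the first level $j_1$ with $n_{j_1}\le\theta_{j_1+1}$. Then $\theta_j<2n_j$ for $1\le j\le j_1$, so $\cO(n_j)$ basis functions are nonzero on any interval of level $j\le j_1$. A box of level $j$ therefore has $\cO(\theta_jn_j^{d-1})$ interface unknowns. The front of a box of level $j<j_1$ is assembled from its $2^d$ children, and has order $\cO(\theta_{j+1}n_j^{d-1})$. The same bound holds at a leaf, which has $\cO(n_{j_1}^d)$ unknowns in all. Table~\ref{tab} lists the resulting costs.

\begin{table}[ht]
\centering
\caption{Orders of magnitude at level $j\le j_1$. FLOPS and memory are summed over the $2^{dj}$ boxes.}\label{tab}
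\begin{tabular}{lccc}
\hline
 & Order of a front & FLOPS & Memory\\
\hline
$j<j_0$ & $w\,n_j^{d-1}$ & $2^{-(2d-3)j}n^{3(d-1)}w^3$ & $2^{-(d-2)j}n^{2(d-1)}w^2$\\
$j\ge j_0$ & $p\,n_j^{d-1}$ & $2^{-(2d-3)j}n^{3(d-1)}p^3$ & $2^{-(d-2)j}n^{2(d-1)}p^2$\\
\hline
\end{tabular}
\end{table}

If $m\ge2n$, then $n_{j_0-1}\le1\le w$, so $j_1<j_0$ and the second row does not occur. Otherwise $m\ge p^3$. The terms containing $m$ below are present only in that case.

\paragraph{Estimates in 2D}
\[
\text{FLOPS}=\cO\bigl(n^3(w^3+p^3/m)\bigr)=\cO(N^{3/2}w^3),\qquad
\text{Memory}=\cO(Np^2\log N).
\]

\paragraph{Estimates in 3D}
\[
\text{FLOPS}=\cO\bigl(n^6(w^3+p^3/m^3)\bigr)=\cO(N^2w^3),\qquad
\text{Memory}=\cO\bigl(n^4(w^2+p^2/m)\bigr)=\cO(N^{4/3}w^2).
\]

Step 3 consists of a forward and a backward substitution and two changes of basis. Each change of basis is a Kronecker product of matrices of order at most $n$, and costs $\cO(n^{d+1})$. Together with proposition~\ref{p:acc}, this proves our main result.

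\begin{theorem}\label{t:main}
Let $X$ be a tensor-product space of continuous splines of degree $p\ge2$ as in section~\ref{s:alg}, with arbitrary knots and mesh ratio at most $\rho$. Let \eqref{e:gal} be nonsingular, let $0<\eps\le1/2$, and define $w$ by \eqref{e:w}. In exact arithmetic, the algorithm returns for every $f$ a spline $\tilde u\in X$ with
\[
\|\tilde u-u\|_{H^1}\le\eps\|u\|_{H^1}.
\]
For $d=3$ the factorization takes $\cO(N^2w^3)$ FLOPS and its factors have $\cO(N^{4/3}w^2)$ entries. Each right-hand side takes $\cO(N^{4/3}w^2)$ FLOPS. For $d=2$ the factorization and one solution take $\cO(N^{3/2}w^3)$ FLOPS.
\end{theorem}

Applying step 3 to the residual reduces the error by a further factor $\eps$. One factorization with $\eps=1/2$ therefore yields the exact Galerkin solution as the limit of a geometrically convergent iteration. The 2D memory can be changed to $\cO(N\,W(p,L+\log n)^2\log N)$ by taking for $m$ the least power of two with $m\ge2n$. The FLOPS estimate then holds with the same replacement of $L$ by $L+\log n$.

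Theorem~\ref{t:main} does not count setup and assembly. The setup is univariate. Since $\dim U\le mp=\cO(p^4)$, the construction of $T$ needs only banded solves with $p^{\cO(1)}$ right-hand sides and dense decompositions of order $p^{\cO(1)}$. For the assembly, there are $\cO(n)$ polynomial pieces in each direction, and each leaf interval carries $\cO(n_{j_1})=\cO(p)$ basis functions. If the coefficients are piecewise polynomials of degree $\cO(p)$ on the mesh, Gauss quadrature with sum factorization on the leaves gives the exact matrix in $\cO(Np^{d+2})$ FLOPS, which is linear in $N$.

\section{Sharpness of the estimates}

The cost is dominated by the fronts near the root. We show that on uniform meshes no other perturbation of the space reduces the order of the root front by more than a constant factor. The perturbation need not be a tensor product or piecewise polynomial.

\begin{theorem}\label{t:lower}
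There are absolute constants $c_0>0$ and $p_0$ with the following property. Let $p\ge p_0$ and $0<\delta\le p^{-4}$. Let $X$ be the $C^{p-1}$ space on a uniform mesh whose number of elements per direction is even and sufficiently large in terms of $p$ and $\delta$. Let $\bT:X\to H^1(\Omega)$ be any linear map with $\|\bT v-v\|_{H^1}\le\delta\|v\|_{H^1}$. Then every basis of $\bT X$ has at least
\[
c_0\,W\bigl(p,\log(1/\delta)\bigr)\,n^{d-1}
\]
members that are nonzero on both sides of $\{x_1=1/2\}$.
\end{theorem}

\begin{proof}
We may use complex scalars. Put
\[
b=\min\{\tfrac14\log(1/\delta),\ p/20\},\qquad\theta=4b/p,\qquad\Lambda=\log(1/\theta),\qquad r=\lfloor b\Lambda/\pi^2\rfloor .
\]
Then $b\ge\min\{\log p,p/20\}$ and $1/\theta\ge\max\{5,p/\log(1/\delta)\}$. For large $p_0$, the number $b$ is large and $r$ is at least a constant multiple of $W(p,\log(1/\delta))$.

\emph{The real line.} Let $\mathcal S\subset L^2(\R)$ be the splines of order $p$ with integer knots, let $P$ be their projector, and put $\chi=\chi_0$. On each set of frequencies $\xi+2\pi\mathbb Z$, the operator $P$ projects onto the vector $((\xi+2\pi j)^{-p})_j$. Let $Q_-$ and $Q_+$ project onto the frequency bands $[\pi-1,\pi-\theta]$ and $[\pi+\theta,\pi+1]$. Since $(\pi-\theta)/(\pi+\theta)\le e^{-\theta/2}$,
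\begin{equation}\label{e:band}
\|(1-P)Q_-\|\le2e^{-2b},\qquad\|Q_+P\|\le e^{-2b}.
\end{equation}

In frequency, $Q_+\chi Q_-$ has the kernel $1/(2\pi i(\zeta-\xi))$. The substitution $\zeta=\pi+e^s$, $\xi=\pi-e^{s'}$ turns it, up to unitary factors, into convolution with $1/(4\pi\cosh(s/2))$ on an interval of length $\Lambda$. The symbol of this convolution is $1/(2\cosh\pi\tau)\ge\frac12e^{-\pi|\tau|}$. On the span of the first $r$ sine functions of the interval, extended by zero, the mean of $|\tau|$ is at most $\pi r/\Lambda$. By Jensen's inequality the quadratic form is at least $\frac12e^{-\pi^2r/\Lambda}\ge\frac12e^{-b}$ on unit vectors of this span.

Thus $\|Q_+\chi g\|\ge\frac12e^{-b}\|g\|$ on an $r$-dimensional subspace of the range of $Q_-$. On that subspace \eqref{e:band} gives
\[
\operatorname{dist}(\chi Pg,\mathcal S)\ge\|Q_+(1-P)\chi Pg\|\ge\bigl(\tfrac12e^{-b}-3e^{-2b}\bigr)\|g\|\ge\tfrac14e^{-b}\|g\| .
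\]
All frequencies of $Pg$ exceed $2$ in modulus. So $Pg=u'$ for a spline $u$ of degree $p$ with $\|u\|\le\frac12\|u'\|$. By truncating the B-spline expansions far out, we obtain an $r$-dimensional space $U$ of compactly supported splines with
\[
\|u\|\le\|u'\|,\qquad\operatorname{dist}(\chi u',\mathcal S)\ge\tfrac15e^{-b}\|u'\| .
\]
The closed spaces of $L^2(\R)$ functions that are splines on $(-A,A)$ decrease to $\mathcal S$ as $A\to\infty$, so their projectors converge strongly. For large $A$, the last inequality therefore holds for the splines on $(-A,A)$, with $\frac16$ in place of $\frac15$.

\emph{The cube.} Scale $(-A,A)$ to $(0,1)$, so that $\chi$ becomes the indicator of $\{x_1>1/2\}$. Let $X_0\subset X$ be the tensor product of $U$ with the remaining factors of $X$. Its dimension is at least $r(n-2)^{d-1}$. For $v\in X_0$, the estimates above and the inverse inequality give
\[
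\|v\|_{H^1}\le Cp^2\|\partial_1v\|,\qquad
\operatorname{dist}(\chi\partial_1v,\partial_1X)\ge\tfrac16e^{-b}\|\partial_1v\| .
\]
Suppose that fewer than $\dim X_0$ basis functions cross the plane. Then some nonzero $v\in X_0$ has $\chi\bT v=\bT v_+$ with $v_+\in X$. We have $\|v_+\|_{H^1}\le3\|v\|_{H^1}$, and so $\|\chi\partial_1v-\partial_1v_+\|\le4\delta\|v\|_{H^1}$. It follows that
\[
\delta^{1/4}\le e^{-b}\le Cp^2\delta\le C\delta^{1/2},
\]
which is false for large $p_0$.
\end{proof}

Our algorithm perturbs the space by at most $\eps/(6\kappa)$. If $\rho=1$ and $\eps/\kappa\le p^{-4}$, then $\log(6\kappa/\eps)$ is comparable to $L$. Under the assumptions of theorem~\ref{t:lower}, any equally accurate perturbation thus has a separator of size at least a constant times $wn^{d-1}$ at the middle plane. Classical dense elimination of a front of that order costs as much as the whole factorization in theorem~\ref{t:main}, up to a constant. This lower bound does not cover other elimination orderings, or solvers that compress the fronts further by using the equation.

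\section{Conclusions}

A cut through a maximally smooth spline space of degree $p$ has thickness about $p$, but only $\cO(W(p,\log(1/\eta)))$ of it is visible at accuracy $\eta$, whatever the knots. On a tensor-product patch this replaces the factor $p^3$ in the cost of multi-frontal elimination by $w^3$. The function $w$ equals $p$ when the required accuracy is $e^{-p}$ or better, and it is polylogarithmic in $p$ when the accuracy, the mesh ratio and $\kappa$ are fixed.

The estimates do not involve the continuity. They therefore also remove the static condensation terms $Np^4$ and $Np^6$ from the factorization cost of $C^0$ spaces, at the price of the factor $w^3$. It was concluded in \cite{source} that adaptive isogeometric methods should weight each new unknown according to the type of refinement. For tensor-product refinements at a prescribed accuracy, one bound on the factorization cost now serves for all types, and the degree enters it only through logarithms.

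The result is asymptotic. It gives a gain only when $p$ is large compared with $L$, and we have not optimized the constants or run numerical experiments. The effect of rounding errors, including the conditioning of the new bases, is not analysed here.

\end{document}
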